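\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pad}{\mathrm{Pad}}

\begin{document}

\title{An Exponential Lower Bound for Path Dissolution\\ on Non-Clausal Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Path dissolution is a complete calculus that works directly on non-clausal formulas, in classical and in signed many-valued logic. It dates from 1987, but no superpolynomial lower bound on its refutations seems to be known.

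Firstly, we prove that there are unsatisfiable formulas of size $O(n)$, conjunctions of constant-size DNFs, whose dissolution refutations all have size $2^{\Omega(n)}$. The bound survives the sharing of subformulas, factoring, and steps that dissolve links on up to $\varepsilon n$ variables at once, for a fixed $\varepsilon>0$. It does not cover rules that forget literals or duplicate conjuncts.

Secondly, we give non-clausal formulas of size $S$ whose clausal translations have resolution refutations of polynomial size, while dissolution needs size $2^{S^{\Omega(1/(\log\log S)^2)}}$.

Thirdly, we show that, on clausal formulas of bounded width, dissolution is polynomially equivalent to Frege systems once the input is padded with trivially satisfiable clauses. The padding depends only on the variables and on a size bound. It follows that dissolution and resolution on the clausal translation are incomparable.

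\vspace{.15cm}
\noindent{\bf Field:} {\em Non-Clausal Automated Reasoning, Proof Complexity.}
\end{abstract}

\section{Introduction}

A non-clausal (NC) formula nests $\wedge$ and $\vee$ freely over literals. One may refute it by translating it into clauses and running resolution, or by operating on it directly. The usual argument for direct methods is that the translation breaks up the structure of the input. To weigh this argument, one has to know how long direct refutations are.

For Horn structure they are short. Imaz \cite{Imaz} defines the regular many-valued Horn-NC formulas and decides them in polynomial time by non-clausal unit resolution. Outside that class a complete calculus is needed. The one that extends unit resolution is the {\em path dissolution} of Murray and Rosenthal \cite{MR87,MR93,MRsigned}. In his survey of signed non-clausal methods, Imaz points out that its complexity is unexplored. This paper addresses that question.

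A dissolution step selects two complementary literal occurrences and rewrites the formula so that the conjunctive paths through both disappear. Lower bounds are not immediate, for two reasons. A step may delete only some of the paths containing a given complementary pair, because each literal soon has many copies. Moreover, different parts of a refutation may group the conjuncts of the input in unrelated ways.

Our first contribution is an exponential lower bound (Corollary~\ref{cor:exp}), which is optimal up to the constant in the exponent. We prove it for a much more liberal calculus. There a line is any NC circuit, and a step is any transformation that only deletes paths, all of them contradictory on a prescribed set of at most $\varepsilon n$ variables. The proof builds one signed measure that gives weight $1$ to the set of all paths. The same measure gives exponentially small weight to every set of paths that shares a complementary pair and is a product over a partition of the conjuncts into a bounded number of small groups, whichever partition is used.

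Our second contribution concerns translation. The same construction gives formulas that are easy for resolution after the standard clausal translation, but need almost exponential size in the liberal calculus (Theorem~\ref{th:res}).

Our third contribution shows that dissolution is nevertheless very strong. If a CNF of bounded width is padded with polynomially many trivial clauses, then the basic rule, without sharing or factoring, simulates Frege systems (Theorem~\ref{th:frege}). So dissolution and resolution are incomparable. Furthermore, a superpolynomial lower bound for such CNFs that survived padding would be a lower bound for Frege systems.

The scope of the lower bounds is as follows. The hard formulas have the form $\wedge\vee\wedge$, and their construction makes one random choice. We prove no lower bound for clausal inputs. We also prove none for extensions of dissolution by rules that forget literals, such as pure literal elimination, or that replace $X$ by $X\wedge X$.

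Section~\ref{sec:prelim} presents dissolution. Section~\ref{sec:hard} defines the hard formulas, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:relating} relates dissolution to resolution and to Frege systems. Sections~\ref{sec:related} and~\ref{sec:future} discuss related and future work, and Section~\ref{sec:conclusion} concludes. One lemma is proved in the Appendix.

\section{Non-Clausal Formulas and Path Dissolution}\label{sec:prelim}

\begin{definition}
An {\em NC formula} is built from literals $x,\bar x$ by $\wedge$ and $\vee$. Both connectives are associative and commutative, so each conjunct of a conjunction is a literal or a disjunction. To {\em delete} an occurrence of a subformula is to replace it by $\bot$ and simplify by $\bot\wedge X=\bot$ and $\bot\vee X=X$. An {\em NC circuit} is such a formula given as a DAG with binary gates. Size is the number of nodes.
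\end{definition}

\begin{definition}
The {\em path polynomial} $\pi(G)$ is obtained by reading $\vee$ as $+$, $\wedge$ as $\times$, $\bot$ as $0$, and the literals as distinct indeterminates. Its monomials are the {\em c-paths} of $G$. A c-path has a {\em link on $x$} if it contains both $x$ and $\bar x$.
\end{definition}

Thus $G$ is unsatisfiable iff every c-path has a link.

Let $A$ be a literal occurrence in $X$. The formulas {\em visible} from $A$ are $A$ itself and, for each conjunction containing $A$, its conjuncts that do not contain $A$. We write $X^A$ for the conjunction of the formulas visible from $A$, and $X\setminus A$ for $X$ with $A$ deleted. These are the c-path extension and the c-path complement of \cite{MR93}. By induction on $X$,
\begin{equation}\label{eq:split}
\pi(X)=\pi(X^A)+\pi(X\setminus A).
\end{equation}

\begin{definition}\label{def:diss}
Let $X$ and $Y$ be two conjuncts of a conjunction occurring in a formula. Let $A$ in $X$ and $B$ in $Y$ be occurrences of complementary literals. {\em Dissolving $A$ with $B$} replaces these two conjuncts by
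\[
\big((X\setminus A)\wedge Y\big)\ \vee\ \big(X^A\wedge (Y\setminus B)\big).
\]
A {\em dissolution refutation} of $F$ is a sequence of such steps leading from $F$ to $\bot$. Its size is the total size of its formulas.
\end{definition}

\begin{example}
Dissolving $p$ with $\bar p$ in $(p\vee q)\wedge(\bar p\vee r)$ gives $(q\wedge(\bar p\vee r))\vee(p\wedge r)$. Three of the four c-paths remain. \qed
\end{example}

If $X$ is a literal, the step merely deletes $B$. We call this a {\em unit step}: a literal may be deleted whenever its complement is visible from it. This is the two-valued form of the unit resolution rules of \cite{Imaz}.

\begin{definition}\label{def:qref}
A {\em $q$-refutation} of $F$ is a sequence of NC circuits $F=G_0,G_1,\dots,G_T=\bot$ such that, for every $i<T$:
\begin{enumerate}
\item $\pi(G_i)-\pi(G_{i+1})$ has no negative coefficient; and
\item there is a set of at most $q$ variables such that each monomial of this difference has a link on one of them.
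\end{enumerate}
Its size is the total size of its circuits.
\end{definition}

\begin{proposition}\label{prop:one}
A dissolution refutation of size $s$ yields a $1$-refutation of size $O(s)$.
\end{proposition}

\begin{proof}
By (\ref{eq:split}), a step subtracts $\pi(X^A)\pi(Y^B)$ from $\pi(X)\pi(Y)$. So it subtracts from the whole path polynomial the product of $\pi(X^A)\pi(Y^B)$ with a polynomial having nonnegative coefficients. Every monomial of this product contains the literals of $A$ and $B$.
\end{proof}

\noindent{\bf Remark.} Definition~\ref{def:qref} allows every rewriting that preserves $\pi$. This includes {\em factoring}, which turns $(X\wedge Y)\vee(X\wedge Z)$ into $X\wedge(Y\vee Z)$, and its converse. The definition also covers the other forms of the dissolvent, as well as multi-link dissolution steps whose links involve at most $q$ variables.

\section{Defining the Hard Formulas}\label{sec:hard}

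We start from a clausal formula $\Phi$ that is hard for low-degree algebraic reasoning. Each variable of $\Phi$ is split into a left and a right share, and the shares are distributed over the conjuncts of an NC formula. The distribution is such that a small group of conjuncts rarely holds both shares of a variable.

A {\em 3-CNF} has non-tautological clauses of one to three literals. For a clause $C$ over $z_1,\dots,z_n$, let $\one_C:\{0,1\}^n\to\{0,1\}$ indicate that $C$ is {\em false}. For $S\subseteq\{1,\dots,n\}$, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$.

\begin{definition}
A {\em bounded design of degree $d$} for a 3-CNF $\Phi$ is a real linear functional $\D$ on the span of $\{\chi_S:|S|\le d\}$ such that:
\begin{enumerate}
\item $\D(1)=1$ and $|\D(\chi_S)|\le 3^{|S|}$ for $|S|\le d$; and
\item $\D(\one_C\chi_S)=0$ for every clause $C$ of $\Phi$ and every $|S|\le d-3$.
\end{enumerate}
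\end{definition}

The following designs are known \cite{Grigoriev,dRMNPRV}. We verify them, with the numerical bound, in the Appendix. The {\em pebbling formula} of a DAG with a target vertex $\tau$ has the clause $\bar z_\tau$ and, for each vertex $w$, the clause $C_w=z_w\vee\bigvee_{w'\to w}\bar z_{w'}$.

\begin{lemma}\label{lem:designs}
For infinitely many $n$ there is an unsatisfiable 3-CNF with $n$ variables, each occurring in at most $8$ clauses, that has a bounded design of degree $\Omega(n)$. The same holds with degree $\Omega(n/\log n)$ for pebbling formulas.
\end{lemma}

Until the end of Section~\ref{sec:lower}, we fix a constant $\Delta$ and an unsatisfiable 3-CNF $\Phi$ with $m$ clauses and $n$ variables. Each variable occurs in at least one and at most $\Delta$ clauses, and $\Phi$ has a bounded design $\D$ of degree $d$, where $n^{2/3}\le d\le n$. We assume that $n$ is large. Logarithms are binary, and hidden constants depend only on $\Delta$. Put
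\[
\lambda=\frac nd,\qquad j=\Big\lceil\frac d{12}\Big\rceil,\qquad r=\Big\lceil\frac{24e\Delta m}{j}\Big\rceil,\qquad N=\Big\lfloor\frac{j}{4\log(7r)}\Big\rfloor,
\]
\[
t=\lceil m/N\rceil,\qquad k=\lceil 4^{\Delta+1}\log(6e\lambda)\rceil .
\]
Since $n/3\le m\le\Delta n$, we have $r=O(\lambda)$, $t=O(\lambda\log 2\lambda)$ and $k=O(\log2\lambda)$. For large $n$ we also have $4r\le N\le j\le m/2$. On a first reading one may take $d=\Omega(n)$, so that $r$, $t$ and $k$ are constants.

There are $N$ {\em left units} and $N$ {\em right units}. Each clause $C$ will be assigned to a left unit $u(C)$ and a right unit $v(C)$. A unit {\em holds} the variables of the clauses assigned to it.

\begin{definition}
A partition of the $2N$ units is {\em fine} if it has at most $7r$ parts, each of size at most $N/r$. It {\em exposes} $z_i$ if some part contains a left unit and a right unit that both hold $z_i$.
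\end{definition}

\begin{lemma}\label{lem:assign}
The clauses can be assigned so that every unit receives between $1$ and $t$ clauses and every fine partition exposes fewer than $d/4$ variables.
\end{lemma}

\begin{proof}
On each side, divide $m$ slots among the $N$ units as evenly as possible. Put the clauses into the left slots arbitrarily, and into the right slots by a uniformly random bijection.

Fix a fine partition. Call a clause $C'$ {\em bad} if $v(C')$ lies in the same part as $u(C)$ for some clause $C$ sharing a variable with $C'$, possibly $C'$ itself. There are at most $3\Delta$ such $C$. So at most $3\Delta(N/r)t\le 6\Delta m/r$ right slots make $C'$ bad. As $j\le m/2$, any $j$ given clauses are all bad with probability at most $(12\Delta/r)^j$. Hence the probability that at least $j$ clauses are bad is at most
\[
\binom mj\Big(\frac{12\Delta}{r}\Big)^j\le\Big(\frac{12e\Delta m}{rj}\Big)^j\le2^{-j}.
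\]
There are at most $(7r)^{2N}\le2^{j/2}$ fine partitions. So, for some assignment, each of them has at most $j-1$ bad clauses. Every exposed variable occurs in a bad clause, and $3(j-1)<d/4$.
\end{proof}

Fix such an assignment. For $a,b\in\mathbb F_2^{k+1}$ let
\[
g(a,b)=a_0+b_0+a_1b_1+\dots+a_kb_k\in\mathbb F_2 .
\]

\begin{definition}\label{def:formula}
A {\em choice} of a unit gives a vector of $\mathbb F_2^{k+1}$ to each variable that the unit holds. Choices $\alpha$ and $\beta$ of two different units {\em conflict} in the following cases:
\begin{enumerate}
\item The units are on the same side, and $\alpha$ and $\beta$ disagree on a variable.
\item The units are $u(C)$ and $v(C)$, and the values $g(\alpha(z_i),\beta(z_i))$ falsify the clause $C$.
\end{enumerate}
For each conflicting pair take a new Boolean variable. Give its positive literal to one of the two choices and its negative literal to the other. Let $\mathrm{term}(\alpha)$ be the conjunction of the literals given to $\alpha$, and put
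\[
F_\Phi=\bigwedge_{\text{units }u}\ \ \bigvee_{\text{choices }\alpha\text{ of }u}\mathrm{term}(\alpha).
\]
\end{definition}

No term is empty. Indeed, every unit has a clause, and against any of its choices the other unit of that clause can falsify it by adjusting the coordinates numbered $0$.

Let $\mathcal P$ be the set of vectors consisting of one choice for each unit. Every literal occurs exactly once in $F_\Phi$. So the c-paths of $F_\Phi$ correspond bijectively to the elements of $\mathcal P$, and each has coefficient $1$. For a variable $x$ of $F_\Phi$, let $\mathcal P_x$ be the set of vectors containing both choices of its conflicting pair. These are the c-paths with a link on $x$.

\begin{proposition}\label{prop:size}
$F_\Phi$ is unsatisfiable. It has $O(n)$ conjuncts, each a DNF of size $2^{O(\lambda\log^2 2\lambda)}$.
\end{proposition}

\begin{proof}
A vector without conflicts would give each $z_i$ a single left share and a single right share. Their $g$-values would satisfy $\Phi$, which is impossible. A unit has at most $2^{3t(k+1)}$ choices, and these conflict with choices of at most $4\Delta t$ other units. So each DNF has size $2^{O(tk)}$.
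\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{definition}
A {\em box} is a subset of $\mathcal P$ that is a Cartesian product over the parts of some fine partition. Different boxes may use different partitions.
\end{definition}

We show that the c-paths of a small circuit split into few boxes, and that every box inside some $\mathcal P_x$ has tiny signed measure.

\begin{lemma}\label{lem:boxes}
Let $G$ be an NC circuit of size at most $s$ such that $\pi(G)$ is the sum of the c-paths in a set $P\subseteq\mathcal P$, each taken once. Then $P$ is a disjoint union of at most $(s+1)^{6r}$ boxes.
\end{lemma}

\begin{proof}
We may assume that $P\ne\emptyset$ and that $G$ contains neither $\bot$ nor unused gates. A {\em parse tree} of a gate is obtained by unfolding it, keeping both inputs of each $\wedge$ and one input of each $\vee$. Since all coefficients are $1$, the parse trees of $G$ correspond bijectively to the elements of $P$.

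Select one literal of each $\mathrm{term}(\alpha)$ as its {\em tag}. A parse tree of $G$ has exactly one tag from each unit, and these tags determine its element of $P$. Every gate occurs in some parse tree of $G$, where its subtree can be replaced by any other parse tree of that gate. Therefore all parse trees of a gate have tags from the same set of units, which we call its {\em scope}.

Let $b=\lfloor N/(2r)\rfloor$, so that $b\ge2$ and $b\ge N/(3r)$. Traverse a parse tree of $G$ from the leaves upwards. {\em Cut} at a node if at least $b$ of the tags below it are not below an earlier cut. The cuts divide the tree into pieces. The piece headed by a cut node has at least $b$ tags. As gates are binary, every piece has fewer than $2b\le N/r$ tags. So there are at most $2N/b\le6r$ cuts, and the pieces define a fine partition of the units.

Classify the parse trees by their set of cut gates. There are at most $(s+1)^{6r}$ classes. The scopes of two cut nodes are disjoint or strictly nested, according to their positions in the tree. Hence the class determines both the nesting of the pieces and the partition.

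Whether a node is cut depends only on the piece containing it. So, given two parse trees of one class, replacing a piece of the first by the corresponding piece of the second yields a parse tree of the same class. Thus each class is a box.
\end{proof}

Choose $a^i,b^i\in\mathbb F_2^{k+1}$ uniformly and independently for $1\le i\le n$, and put $z_i=g(a^i,b^i)$. Then $z$ is uniform on $\{0,1\}^n$. Let $\omega\in\mathcal P$ be the vector in which every left unit uses the shares $a^i$ and every right unit uses the shares $b^i$. For $P\subseteq\mathcal P$ define
\[
\mu(P)=\E\big[\psi(z)\,[\omega\in P]\big],\qquad\text{where}\quad\psi=\sum_{|S|\le d}\D(\chi_S)\chi_S
\]
and $[\omega\in P]$ is $1$ or $0$ according to whether $\omega\in P$. The function $\mu$ is additive, and $\mu(\mathcal P)=\D(1)=1$.

\begin{lemma}\label{lem:measure}
If a box $R$ is contained in some $\mathcal P_x$, then $|\mu(R)|\le2^{-d}$.
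\end{lemma}

\begin{proof}
If $x$ belongs to a conflict between units on the same side, then $\omega$ never lies in $R$, and $\mu(R)=0$. Otherwise there is a clause $C$ that is false under $z$ whenever $\omega\in R$. Writing $\psi\one_C=\sum_Sc_S\chi_S$, we get
\begin{equation}\label{eq:fourier}
\mu(R)=\sum_Sc_S\,\E\big[\chi_S(z)\,[\omega\in R]\big].
\end{equation}
For $|S|\le d-3$, orthogonality gives $c_S=\E[\psi\one_C\chi_S]=\D(\one_C\chi_S)=0$. The absolute values of the Fourier coefficients of $\one_C$ add up to $1$, so
\[
\sum_S|c_S|\le\sum_{|S|\le d}3^{|S|}\le(3e\lambda)^d .
\]

Fix a fine partition over which $R$ is a product, and fix $S$ with $|S|\ge d-2$. By Lemma~\ref{lem:assign}, at least $d/2$ of the variables indexed by $S$ are not exposed. Colour each part red or blue uniformly at random. Call a variable {\em separated} if all left units holding it are red and all right units holding it are blue. A variable is held by at most $2\Delta$ units, so an unexposed one is separated with probability at least $4^{-\Delta}$. Fix a colouring that separates the variables indexed by a set $S'\subseteq S$ with $|S'|\ge4^{-\Delta}d/2$.

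Condition on $a^i,b^i$ for $i\notin S'$, and on $a^i_0,b^i_0$ for $i\in S'$. The remaining coordinates form two independent uniform vectors $a,b\in\mathbb F_2^{k|S'|}$. The choices of the red units depend only on $a$, and those of the blue units only on $b$. Hence $[\omega\in R]=f(a)f'(b)$ for two $0/1$-valued functions, while $\chi_S(z)=\pm(-1)^{\langle a,b\rangle}$ with a fixed sign. By Cauchy--Schwarz and Parseval (Lindsey's lemma),
\[
\big|\E[f(a)f'(b)(-1)^{\langle a,b\rangle}]\big|\le2^{-k|S'|/2}\le(6e\lambda)^{-d}.
\]
Averaging over the conditioning bounds each relevant expectation in (\ref{eq:fourier}) by $(6e\lambda)^{-d}$. Therefore $|\mu(R)|\le(3e\lambda)^d(6e\lambda)^{-d}=2^{-d}$.
\end{proof}

\begin{theorem}\label{th:main}
Under the assumptions fixed in Section~\ref{sec:hard}, every $q$-refutation of $F_\Phi$ with $q\le d/2$ has size $2^{\Omega(d^2/n)}$.
\end{theorem}

\begin{proof}
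Let $G_0,\dots,G_T$ be a $q$-refutation of size $s$. Coefficients never increase, so $\pi(G_i)$ is the sum of a set $P_i$ of c-paths of $F_\Phi$, and
\[
\mathcal P=P_0\supseteq P_1\supseteq\dots\supseteq P_T=\emptyset .
\]
For each $i<T$, the set $P_i\setminus P_{i+1}$ is contained in a union $L_i$ of at most $q$ sets $\mathcal P_x$. Thus
\[
1=\mu(\mathcal P)=\sum_{i<T}\big(\mu(P_i\cap L_i)-\mu(P_{i+1}\cap L_i)\big).
\]
Intersecting a box with $\mathcal P_x$ fixes the choices of two units, so the result is again a box. By inclusion--exclusion and Lemma~\ref{lem:measure}, every box $R$ satisfies $|\mu(R\cap L_i)|\le2^{q-d}\le2^{-d/2}$. Lemma~\ref{lem:boxes} and $T\le s$ now give
\[
1\le 2s\,(s+1)^{6r}\,2^{-d/2}.
\]
Hence $s+1\ge2^{d/(12r+4)}$, and $r=O(n/d)$.
\end{proof}

\begin{corollary}\label{cor:exp}
There is $\varepsilon>0$ such that, for infinitely many $n$, some unsatisfiable conjunction of $O(n)$ constant-size DNFs has no $\varepsilon n$-refutation, and no dissolution refutation, of size less than $2^{\varepsilon n}$. Every variable of this formula occurs once positively and once negatively.
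\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:size} and Theorem~\ref{th:main} to the first family of Lemma~\ref{lem:designs}, and use Proposition~\ref{prop:one}.
\end{proof}

The bound is tight. The formula has $2^{O(n)}$ c-paths, each of length $O(n)$, and every step deletes at least one. So every dissolution refutation has size $2^{O(n)}$.

\vspace{.15cm}
\noindent{\bf Remark.} The bound carries over to signed logic with at least two truth values. Fix a nonempty proper sign, and read $x$ and $\bar x$ as one proposition under this sign and under its complement. A c-path of $F_\Phi$ contains each proposition at most twice, and then with disjoint signs. So every signed dissolution step is a classical one.

\section{Relating Dissolution to Resolution and Frege Systems}\label{sec:relating}

\subsection{Dissolution Does Not Simulate Resolution}

The {\em clausal translation} \cite{PG} of $F_\Phi$ has a new variable $y_\alpha$ for each choice $\alpha$. It contains the clause $\bigvee_\alpha y_\alpha$ for each unit, where $\alpha$ ranges over the choices of that unit. It also contains $\bar y_\alpha\vee\ell$ for each literal $\ell$ of $\mathrm{term}(\alpha)$.

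\begin{theorem}\label{th:res}
For infinitely many $S$ there is a conjunction of DNFs of size $S$ whose clausal translation has a resolution refutation of size $S^{O(1)}$, but all of whose $1$-refutations and dissolution refutations have size $2^{S^{\Omega(1/(\log\log S)^2)}}$.
\end{theorem}

\begin{proof}
Take $F_\Phi$ for the pebbling formulas of Lemma~\ref{lem:designs}, so that $\lambda=O(\log n)$. Its size satisfies $n\le S\le n^{O((\log\log n)^2)}$. Theorem~\ref{th:main} gives the lower bound $2^{\Omega(n/\log^2n)}$, which implies the stated one.

For the upper bound we may use weakening, since it can be eliminated. Say that a pair of choices is {\em excluded} once $\bar y_\alpha\vee\bar y_\beta$ has been derived. Each conflicting pair is excluded by one resolution step. For each vertex $w$, in topological order, we exclude all pairs $(\alpha,\beta)$ of choices of $u(C_w)$ and $v(C_w)$ that give $z_w$ the $g$-value $0$.

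Consider the at most six units assigned to $C_w$ and to the clauses $C_{w'}$ with $w'\to w$. Extend $(\alpha,\beta)$ by one choice for each of the other units among them. If two choices on the same side disagree, they conflict. Otherwise the $g$-values are well defined. If some predecessor has value $0$, the extension contains a pair excluded earlier. If all predecessors have value $1$, then $C_w$ is false, so $\alpha$ and $\beta$ conflict.

Thus every extension contains an excluded pair. Resolving with the clauses $\bigvee y_\gamma$ of the other units excludes $(\alpha,\beta)$ in $S^{O(1)}$ steps. Finally, the same argument applied to the units of $C_\tau$ and of the clause $\bar z_\tau$ derives the empty clause.
\end{proof}

\subsection{Dissolution with Padding Simulates Frege Systems}

In this subsection we use only Definition~\ref{def:diss}, on formulas. Let $F$ be a CNF without empty clauses, let $h$ be a new variable, and let $H=\bar h\vee\bar h\vee\bar h$.

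\begin{definition}
$\Pad_M$ is the conjunction of the unit clause $h$ and $M$ copies of each of the following clauses, where $x$ ranges over the variables of $F$:
\[
J=h\vee H,\qquad U_x=x\vee\bar x\vee H,\qquad V_x=\bar x\vee h,\qquad V'_x=x\vee h\vee\bar h .
\]
\end{definition}

Repeated clauses and literals are kept. Once $h$ is true, every assignment satisfies $\Pad_M$.

\begin{theorem}\label{th:frege}
For each width bound there is a constant $c$ such that the following holds for every CNF $F$ within that bound and every $s\ge\max(2,|F|)$.
\begin{enumerate}
\item If $F$ has a Frege refutation of size at most $s$ and $M\ge s^c$, then $F\wedge\Pad_M$ has a dissolution refutation of size at most $M^c$.
\item If $F\wedge\Pad_M$ has a dissolution refutation of size at most $s$ for some $M$, then $F$ has a Frege refutation of size at most $s^c$.
\end{enumerate}
\end{theorem}

The idea is that links on $h$ let us restructure a formula without losing any information. We use them first to perform case distinctions, and then to build a case distinction on any formula.

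\begin{definition}
A {\em switch} is a disjunction $W=T\vee E$ or $W=T\vee T'\vee E$ of the following form. Each {\em branch} $T,T'$ is a conjunction with a distinguished conjunct $h$, its {\em handle}. The formula $E$ is a disjunction of $\rho\ge1$ copies of $\bar h$, the {\em spares}, possibly conjoined with another formula. We call $\rho$ the {\em rank} of $W$. We write $W^\circ$ for $W$ with one spare deleted.
\end{definition}

\begin{definition}
A {\em tableau} for a list $\Gamma$ of formulas is a tree of lists with root $\Gamma$. An inner node picks a switch of rank at least $2$ from its list. It has one child for each branch of the switch, obtained by appending the conjuncts of that branch. The tableau is {\em closed} if each leaf contains two complementary literals, or the complements of all literals of some clause of $F$.
\end{definition}

We may assume that no list entry is picked twice on a path, since the second pick can be skipped by following the same branch.

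\begin{lemma}\label{lem:erase}
Let $G$ be a conjunction having $h$ and the clauses of $F$ among its conjuncts. Let $A$ be an occurrence of $h$ that is a conjunct of some conjunction in $G$. Suppose that the formulas visible from $A$ have a closed tableau of depth at most $p$. Then $O(2^p)$ dissolution steps, through formulas of size $2^{O(p)}\cdot O(|G|)$, turn $G$ into the result of deleting from $G$ some conjunction containing $A$.
\end{lemma}

\begin{proof}
We use induction on $p$. Suppose first that the tableau is a single leaf. If two complementary literals are visible from $A$, a unit step deletes the deeper one, and with it a conjunction containing $A$.

Otherwise $\bar\ell_1,\dots,\bar\ell_w$ are visible for a clause $C=\ell_1\vee\dots\vee\ell_w$ of $F$. Let $A_1$, say an occurrence of $\bar\ell_1$, be the deepest of them, and let $X$ be the conjunct of $G$ containing it. Dissolving $A_1$ with $\ell_1$ in $C$ gives
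\[
\big((X\setminus A_1)\wedge C\big)\vee\big(X^{A_1}\wedge(\ell_2\vee\dots\vee\ell_w)\big).
\]
In the second disjunct, the complement of each of $\ell_2,\dots,\ell_w$ is visible from it. So unit steps delete that disjunct. What remains is $G\setminus A_1$, as required.

Now suppose that the root of the tableau picks the switch $W$, a conjunct of the conjunction $\Lambda$.

{\em Case 1: $A$ is a conjunct of $\Lambda$.} Treat the branches of $W$ in turn. From the handle of a branch, the visible formulas are the conjuncts of that branch and everything visible from $A$ except $W$. By induction we can delete a conjunction containing this handle. It is either the branch itself or a conjunction containing $A$, and in the latter case we are done. If all branches get deleted, unit steps against $h$ delete the spares, and hence $\Lambda$. This argument needs only one spare in $W$.

{\em Case 2: $A$ lies deeper, inside a conjunct $X$ of $\Lambda$.} Dissolve $A$ with a spare of $W$, obtaining
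\[
\big((X\setminus A)\wedge W\big)\vee\big(X^A\wedge W^\circ\big).
\]
The copy of $A$ in the second disjunct sees the same formulas as $A$ did, with $W^\circ$ in place of $W$. Apply Case~1 to this copy. If the deleted conjunction is the second disjunct, the result is $G\setminus A$. Otherwise it is a conjunction of $G$ that contained $X$ and $W$, and the result is $G$ with that conjunction deleted.

Each level makes at most two recursive calls and multiplies the size by at most a constant. Apart from deleting spares, it takes $O(1)$ steps. All switches used below have rank at most $3$, and the step count is understood for such bounded rank and for bounded clause width.
\end{proof}

Consider formulas $\theta$ over the variables of $F$ built with the single connective NAND, written $\mid$. We define when a list $\Gamma$ {\em affirms} or {\em denies} $\theta$:
\begin{itemize}
\item $\Gamma$ affirms a variable $x$ if it contains $x$, and denies $x$ if it contains $\bar x$.
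\item $\Gamma$ denies $\theta_1\mid\theta_2$ if it affirms both $\theta_1$ and $\theta_2$.
\item $\Gamma$ affirms $\theta_1\mid\theta_2$ if it has a tableau of depth at most $2$ in which every leaf denies $\theta_1$ or denies $\theta_2$.
\end{itemize}
Both notions persist when the list grows. By induction on $\theta$, a list that both affirms and denies a formula of depth $p$ has a closed tableau of depth at most $2p$. We identify a conjunction with the list of its conjuncts.

\begin{lemma}\label{lem:build}
Let $\theta$ have depth $p$. From $2^{O(p+1)}$ clauses of the padding, dissolution derives, in size $2^{O(p+1)}$, a switch $Q_\theta=T^+\vee T^-\vee E$ of rank $3$ such that $T^+$ affirms $\theta$ and $T^-$ denies $\theta$.
\end{lemma}

\begin{proof}
Let $\theta$ be a variable $x$. Dissolve $x$ in $U_x$ with $\bar x$ in $V_x$, to get
\[
\big((\bar x\vee H)\wedge V_x\big)\vee(x\wedge h).
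\]
Dissolve the first $\bar x$ of this formula with $x$ in $V'_x$, to get
\[
\Big(\big((H\wedge V_x)\vee(x\wedge h)\big)\wedge V'_x\Big)\vee\big(\bar x\wedge V_x\wedge(h\vee\bar h)\big).
\]
Dissolve the $h$ of $x\wedge h$ with $\bar h$ in $V'_x$. Then delete the last displayed $\bar h$ by a unit step against the clause $h$. The result is
\[
Q_x=\big(x\wedge h\wedge(x\vee h)\big)\vee(\bar x\wedge V_x\wedge h)\vee(H\wedge V_x\wedge V'_x).
\]

Let $\theta=\theta_1\mid\theta_2$, and let $Q_i=T_i^+\vee T_i^-\vee E_i$ be switches for $\theta_i$, derived from disjoint sets of clause copies. Dissolve the handle of $T_1^+$ with a spare of $Q_2$. In the resulting conjunction $(T_1^-\vee E_1)\wedge Q_2$, dissolve the handle of $T_1^-$ with a spare of $Q_2$. This gives
\[
X=(T_1^+\wedge Q_2^\circ)\vee(T_1^-\wedge Q_2^\circ)\vee(E_1\wedge Q_2).
\]
Let $A$ be the handle of $T_2^+$ in the first disjunct. Then $X^A=T_1^+\wedge T_2^+$, and $Z=X\setminus A$ is a switch of rank $3$. Dissolving $A$ with an $\bar h$ of a fresh copy of $J$ gives
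\[
(Z\wedge J)\vee\big(T_1^+\wedge T_2^+\wedge(h\vee\bar h\vee\bar h)\big).
\]
Finally, dissolve the $h$ of $J$ with a spare of $Z$, to get
\[
Q_\theta=(h\wedge Z^\circ)\vee\big(T_1^+\wedge T_2^+\wedge(h\vee\bar h\vee\bar h)\big)\vee(H\wedge Z).
\]
This is a switch of rank $3$, and its second branch denies $\theta$. Its first branch contains the switch $Z^\circ$ of rank $2$. One branch of $Z^\circ$ includes the conjuncts of $T_1^-$. The other contains a switch of rank $2$ whose only branch is $T_2^-$. So the first branch of $Q_\theta$ affirms $\theta$.

Each of these four steps produces a formula of size $O(|Q_1|+|Q_2|)$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frege}]
(1) We use the balancing theorem for Frege proofs (\cite{Reckhow}; see \cite[Section~4.4]{Krajicek}). It turns the given refutation into one of size $s^{O(1)}$ in which every line has depth $O(\log s)$. We may assume that only variables of $F$ occur and that the last line is $x\wedge\neg x$. Replace each connective by a fixed NAND term. The depth stays $O(\log s)$, and the rules remain finitely many sound schemes.

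Use Lemma~\ref{lem:build} to derive a switch $Q_L$ for each line $L$, as a conjunct of the outermost conjunction. This consumes $s^{O(1)}$ padding clauses and leaves $h$ and the clauses of $F$ in place. Now go through the lines in order and delete the branch $T^-$ of each $Q_L$. By Lemma~\ref{lem:erase}, it suffices to find a closed tableau of depth $O(\log s)$ for the formulas visible from the handle of $T^-$. The lemma then deletes either $T^-$ or the whole formula.

Suppose that $L$ represents a clause $C$ of $F$. The list denies $L$, which has constant size. Unwinding the definitions gives a tableau of constant depth. At each leaf, either there are complementary literals, or the literals force $C$ to be false. So the tableau is closed.

Suppose that $L$ is inferred by a rule, possibly an axiom scheme. The switches of the premises have only their affirming branches left. After picking them, the list affirms the premises and denies $L$. Unwind the definitions along the schemes of the rule, which takes constant depth. At every leaf, the formula substituted for some scheme variable is both affirmed and denied. Otherwise, making exactly the affirmed scheme variables true would satisfy the premises of the rule and falsify its conclusion. So each leaf can be closed in further depth $O(\log s)$.

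At the end, the switch of the last line has only a branch affirming $x\wedge\neg x$. Apply Lemma~\ref{lem:erase} to the outermost $h$ to obtain $\bot$. The total size is polynomial in $s$ and $M$.

(2) By induction on $X$, the equivalence $X\leftrightarrow X^A\vee(X\setminus A)$ has a Frege proof of polynomial size. In a dissolution step, $X^A\wedge Y^B$ has two complementary conjuncts. So each line implies the next by a Frege proof of polynomial size. Substituting a tautology for $h$ turns each padding clause into a tautology of constant size, and leaves a refutation of $F$.
\end{proof}

\begin{corollary}\label{cor:incomparable}
Neither dissolution nor resolution on the clausal translation polynomially simulates the other.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{th:res}. For the other, Urquhart \cite{Urquhart} gives CNFs of bounded width and size $O(n)$ that have Frege refutations of polynomial size and require resolution size $2^{\Omega(n)}$. Pad them as in Theorem~\ref{th:frege}, so that they have dissolution refutations of polynomial size. They are already clausal. Setting $h$ to true satisfies every padding clause or makes it tautological, so the resolution lower bound remains.
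\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Non-Clausal Calculi}

Murray and Rosenthal introduced dissolution \cite{MR87,MR93}, extended it to signed formulas \cite{MRsigned}, and showed that it can shorten analytic tableau proofs substantially \cite{MR94}. We are not aware of an earlier superpolynomial lower bound on its refutations. The unit resolution of \cite{Imaz} corresponds to the steps that never enlarge the formula, which explains its polynomial behaviour.

Theorem~\ref{th:frege} adapts an idea from deep inference, where cuts can be made atomic and then absorbed into the formula being proved \cite{BG,Jerabek}. The additional difficulty here is that dissolution has no weakening and can restructure a formula only at a link. Because the input is padded, the simulation is of the kind called effective in \cite{PS}.

\subsection{Circuits and Communication}

Decomposing a monotone arithmetic circuit into products, as in Lemma~\ref{lem:boxes}, is a classical technique \cite{Valiant}. Its Boolean counterpart relates decomposable circuits to communication with several partitions \cite{BCMS}. That work bounds the size of representations of satisfiable formulas. Proof systems whose lines are read-once branching programs or structured decomposable circuits are studied in \cite{BIKRS,MB}. Their lines describe sets of assignments, whereas ours describe sets of c-paths and may lose an arbitrary subset of the paths through a link.

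Composing a dual polynomial with a gadget of small discrepancy is the method of Sherstov \cite{Sherstov} and of Shi and Zhu \cite{SZ}. Pitassi and Robere \cite{PR} lift Nullstellensatz degree to measures of search problems for one fixed partition. What is needed here is a single measure that works for all fine partitions, although a link involves only two conjuncts. Splitting each clause between two units, together with Lemma~\ref{lem:assign}, provides it.

\section{Future Work}\label{sec:future}

\noindent{\bf (1) Clausal inputs.} Does some family of CNFs require dissolution refutations of superpolynomial size? By Theorem~\ref{th:frege}, a proof for bounded width must either break down under padding or give a lower bound for Frege systems.

\vspace{.15cm}
\noindent{\bf (2) Forgetting literals.} Pure literal elimination and weakening can merge distinct c-paths. The deleted sets then need not form a partition, so the proof of Theorem~\ref{th:main} does not apply.

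\vspace{.15cm}
\noindent{\bf (3) A sharper separation.} We do not know whether the bound in Theorem~\ref{th:res} can be raised to $2^{S^{\Omega(1)}}$.

\section{Conclusion}\label{sec:conclusion}

Firstly, we have proved an exponential lower bound for path dissolution on non-clausal formulas, which holds also with sharing and factoring. Secondly, we have shown that translating into clauses and using resolution can be almost exponentially shorter than dissolving the original formula. Thirdly, we have shown that on padded CNFs of bounded width the basic rule is as strong as Frege systems. In terms of refutation size, therefore, neither dissolution nor translation followed by resolution can replace the other.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:designs}]
{\em Linear degree.} Take a cubic graph on $\nu$ vertices in which every vertex set $U$ with $|U|\le\nu/2$ has an edge boundary $\partial U$ of size at least $\gamma|U|$. Such graphs exist for a fixed $\gamma>0$ and arbitrarily large $\nu$. Give the vertices charges $f(w)\in\mathbb F_2$ with odd total. The Tseitin formula has one variable per edge, so $n=3\nu/2$. It has four clauses per vertex $w$, stating that the edges at $w$ add up to $f(w)$. It is unsatisfiable, and each variable occurs in $8$ clauses.

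Let $d=\lfloor\gamma\nu/4\rfloor$. If $|S|\le d$ and $S$ is an edge boundary, then $S=\partial U$ for a unique $U$ with $|U|<\nu/2$, and in fact $|U|\le\nu/4$. In that case put $\D(\chi_S)=(-1)^{\sum_{w\in U}f(w)}$. Otherwise put $\D(\chi_S)=0$. Then $\D(1)=1$.

Let $\sigma_w=(-1)^{f(w)}\chi_{\partial\{w\}}$. Multiplication by $\chi_{\partial\{w\}}$ maps non-boundaries to non-boundaries. On a boundary $\partial U$, it adds $w$ to $U$ or removes it, and the new set still has fewer than $\nu/2$ vertices. Hence $\D(\sigma_w\chi_S)=\D(\chi_S)$ whenever both arguments have degree at most $d$.

For a clause $C$ of the vertex $w$ we have $\sigma_w\one_C=-\one_C$. If $|S|\le d-3$, then $\one_C\chi_S$ and $\sigma_w$ involve only the at most $d$ variables in $S\cup\partial\{w\}$. So
\[
\D(\one_C\chi_S)=\D(\sigma_w\one_C\chi_S)=-\D(\one_C\chi_S),
\]
and this value is $0$.

{\em Pebbling.} In the pebble game on a DAG, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. Paul, Tarjan and Celoni \cite{PTC} construct DAGs with $n$ vertices and indegree at most $2$ in which some vertex $\tau$ needs more than $d=\Omega(n/\log n)$ pebbles. We may assume outdegree at most $2$ as well. Indeed, replacing the outgoing edges of each vertex by a binary tree of copies multiplies $n$ by a constant, and a pebbling of the new graph projects to one of the old graph. The pebbling formula is then an unsatisfiable 3-CNF in which each variable occurs in at most $4$ clauses.

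Call a vertex set {\em reachable} if it can be obtained from $\emptyset$, through sets of size at most $d$, by repeatedly adding or removing a vertex whose predecessors are all in the set. No reachable set contains $\tau$. For $|S|\le d$ let $z_S=\prod_{w\in S}z_w$. Put $\D(z_S)=1$ if $S$ is reachable, and $\D(z_S)=0$ otherwise. Then $\D(1)=1$. Expanding $\chi_S=\prod_{w\in S}(1-2z_w)$ gives $|\D(\chi_S)|\le3^{|S|}$.

Let $|S|\le d-3$, and let $B$ be the set of predecessors of $w$. Then
\[
\D(\one_{C_w}z_S)=\D(z_{S\cup B})-\D(z_{S\cup B\cup\{w\}})=0,
\]
because these two sets are equal or one move apart. For the clause $\bar z_\tau$ we have $\D(z_\tau z_S)=0$. The monomials $z_S$ with $|S|\le d-3$ span the same space as the corresponding $\chi_S$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCMS} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. In {\em Proc.\ IJCAI}, 2016.

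\bibitem{BG} P.~Bruscoli and A.~Guglielmi. On the proof complexity of deep inference. {\em ACM Trans.\ Comput.\ Logic} 10, 2009.

\bibitem{BIKRS} S.~Buss, D.~Itsykson, A.~Knop, A.~Riazanov and D.~Sokolov. Lower bounds on OBDD proofs with several orders. {\em ACM Trans.\ Comput.\ Logic} 22, 2021.

\bibitem{Grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. {\em Theoret.\ Comput.\ Sci.} 259, 2001.

\bibitem{Imaz} G.~E.~Imaz. A first polynomial non-clausal class in many-valued logic. arXiv:2110.12901, 2021.

\bibitem{Jerabek} E.~Je\v r\'abek. Proof complexity of the cut-free calculus of structures. {\em J.\ Logic Comput.} 19, 2009.

\bibitem{Krajicek} J.~Kraj\'\i\v cek. {\em Bounded Arithmetic, Propositional Logic, and Complexity Theory}. Cambridge University Press, 1995.

\bibitem{MB} M.~Micun and C.~Berkholz. Proof systems based on structured circuits. arXiv:2605.12378, 2026.

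\bibitem{MR87} N.~V.~Murray and E.~Rosenthal. Path dissolution: a strongly complete rule of inference. In {\em Proc.\ AAAI}, 1987.

\bibitem{MR93} N.~V.~Murray and E.~Rosenthal. Dissolution: making paths vanish. {\em J.\ ACM} 40, 1993.

\bibitem{MRsigned} N.~V.~Murray and E.~Rosenthal. Adapting classical inference techniques to multiple-valued logics using signed formulas. {\em Fund.\ Inform.} 21, 1994.

\bibitem{MR94} N.~V.~Murray and E.~Rosenthal. On the relative merits of path dissolution and the method of analytic tableaux. {\em Theoret.\ Comput.\ Sci.} 131, 1994.

\bibitem{PTC} W.~J.~Paul, R.~E.~Tarjan and J.~R.~Celoni. Space bounds for a game on graphs. {\em Math.\ Systems Theory} 10, 1977.

\bibitem{PR} T.~Pitassi and R.~Robere. Lifting Nullstellensatz to monotone span programs over any field. In {\em Proc.\ STOC}, 2018.

\bibitem{PS} T.~Pitassi and R.~Santhanam. Effectively polynomial simulations. In {\em Proc.\ Innovations in Computer Science}, 2010.

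\bibitem{PG} D.~A.~Plaisted and S.~Greenbaum. A structure-preserving clause form translation. {\em J.\ Symbolic Comput.} 2, 1986.

\bibitem{Reckhow} R.~A.~Reckhow. {\em On the Lengths of Proofs in the Propositional Calculus}. PhD thesis, University of Toronto, 1976.

\bibitem{dRMNPRV} S.~F.~de Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, R.~Robere and M.~Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. In {\em Proc.\ FOCS}, 2020.

\bibitem{Sherstov} A.~A.~Sherstov. The pattern matrix method. {\em SIAM J.\ Comput.} 40, 2011.

\bibitem{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. {\em Quantum Inf.\ Comput.} 9, 2009.

\bibitem{Urquhart} A.~Urquhart. Hard examples for resolution. {\em J.\ ACM} 34, 1987.

\bibitem{Valiant} L.~G.~Valiant. Negation can be exponentially powerful. {\em Theoret.\ Comput.\ Sci.} 12, 1980.

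\end{thebibliography}

\end{document}
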